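# Local Superlinear Convergence of Broyden's Method under an Error Bound, without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract—The classical theory of Broyden's method requires a nonsingular Jacobian, and the standard methods for nonisolated solutions regularize their subproblems. We show that Broyden's method can do without both. Suppose that near a solution the Jacobian is Lipschitz continuous and the residual provides an error bound. Let $r$ be the rank of the Jacobian at that solution. For almost every initial matrix and all sufficiently close starting points, a Broyden trust region method converges to a solution Q-superlinearly and $2r$-step quadratically. It uses one function value per iteration, does not know $r$, and eventually takes plain Broyden steps. The plain method has the same rates if its initial matrix is nonsingular and accurate on a certain $r$-dimensional subspace. Newton's method can be only linearly convergent on such systems. With finitely many restarts, the convergence becomes global and Q-superlinear for monotone systems that satisfy these assumptions at every solution.**

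Index Terms—**Broyden's method, trust region, local error bound, nonisolated solutions, superlinear convergence.**

## I. Introduction

We study the system

$$F(x)=0,\tag{1.1}$$

where $F:R^n\to R^n$ has a continuous Jacobian $J(x)$ and a nonempty solution set $X^*$. We write $F_k=F(x_k)$, and use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Broyden's method is the iteration

$$x_{k+1}=x_k+d_k,\qquad B_kd_k=-F_k,\tag{1.2}$$

$$B_{k+1}=B_k+\frac{(y_k-B_kd_k)d_k^T}{d_k^Td_k},\qquad y_k=F(x_k+d_k)-F_k.\tag{1.3}$$

At a solution with a nonsingular Jacobian, it is locally Q-superlinearly convergent [3] and $2n$-step quadratically convergent [6]. Explicit rates are given in [7, 10], and extensions to surjective Jacobians in [1, 19]. At the simplest singular roots the convergence is only linear [4, 11].

Redundant equations, symmetries and degenerate constraints produce nonisolated solutions, where the Jacobian is singular. The usual substitute for nonsingularity is the local error bound

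$$\gamma\,\mathrm{dist}(x,X^*)\le\|F(x)\|.\tag{1.4}$$

Under (1.4), Newton's method may converge linearly to a distant solution at which the bound fails [9]. Fast convergence is restored by regularization, as in the Levenberg–Marquardt [21], stabilized SQP [20] and LP-Newton [5] methods, or by a trust region radius that vanishes with $\|F_k\|$ [24]. A secant version of the LP-Newton method is studied in [13]. Other methods use an outer inverse or a truncated Jacobian of the correct rank [16, 23].

Themelis and Patrinos [18] obtain superlinear convergence of safeguarded Broyden steps for nonexpansive fixed point problems under an error bound. They assume that the steps are bounded by a multiple of the residual. At a singular solution, this bound is the main thing to be proved.

Zeng and Fu [22] combine (1.3) with the radius $c^p$, where $p$ is reset to zero at each new iterate. This radius does not vanish with the residual, so it gives no regularization near a solution. Their superlinear convergence theorem assumes convergent iterates, bounded matrices and the Dennis–Moré condition, and its proof uses the inverse of the Jacobian. This raises the question of what an unregularized Broyden method does when that inverse does not exist.

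We answer this question under (1.4) and Lipschitz continuity of $J$, with no assumption on the generated matrices. The local theorems of [3] and [6] remain true for a suitable nonsingular $B_0$, with $n$ replaced by the rank $r$. They then cover the algorithm of [22] as it stands. With a trust region that acts only finitely often, almost every $B_0$ is suitable.

The reason is that the update never learns the singularity. It nearly preserves the part of $B_k$ that maps into the complement of the range of the Jacobian. This keeps the steps away from the null space. An exact invariance of this kind is known for systems with affine components [12]. The new point is that (1.4) makes it hold up to summable errors for general systems. Our count of inaccurate steps follows the Frobenius norm arguments of [3, 7, 14].

## II. The trust region method

For a radius $\Delta_k>0$ and nonsingular $B_k$, let

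$$t_k=\min\left\{1,\frac{\Delta_k}{\|B_k^{-1}F_k\|}\right\},\qquad d_k=-t_kB_k^{-1}F_k.\tag{2.1}$$

If $B_k$ is singular, (2.1) is understood to mean that $t_k=0$ and $d_k$ is a null vector of $B_k$ of length $\Delta_k$. In both cases $B_kd_k=-t_kF_k$. We call the step *full* if $t_k=1$ and *truncated* otherwise. Put

$$Ared_k=\tfrac12\|F_k\|^2-\tfrac12\|F(x_k+d_k)\|^2,$$

$$Pred_k=\tfrac12\|F_k\|^2-\tfrac12\|F_k+B_kd_k\|^2=\tfrac12t_k(2-t_k)\|F_k\|^2.$$

**Algorithm 1**

**Step 0** Take $\rho\in(0,1/2]$, $c\in(0,1)$, $x_0$ and a nonsingular $B_0$. Put $\Delta_0=\|B_0^{-1}F_0\|$ and $k=0$.

**Step 1** Stop if $F_k=0$.

**Step 2** Compute $d_k$ from (2.1) and evaluate $F(x_k+d_k)$.

**Step 3** The step is *successful* if $t_k>0$ and $Ared_k\ge\rho\,Pred_k$. In that case put $x_{k+1}=x_k+d_k$, with $\Delta_{k+1}=\Delta_k$ for a full step and $\Delta_{k+1}=\Delta_k/c$ for a truncated one. Otherwise put $x_{k+1}=x_k$ and $\Delta_{k+1}=c\Delta_k$.

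**Step 4** Compute $B_{k+1}$ from (1.3), whether or not the step was successful. Increase $k$ by one and return to Step 1.

Unlike [22], the algorithm shortens the step without turning it, retains the radius between iterations, and learns from rejected steps.

## III. Convergence analysis

Fix $x^*\in X^*$, and let $J_*=J(x^*)$ and $r=\operatorname{rank}J_*$. Assertions about rates are understood to hold unless the iteration stops at a solution.

**Assumption 3.1** On the ball $\|x-x^*\|\le b$, the Jacobian is Lipschitz continuous with constant $L$, and (1.4) holds with $\gamma>0$.

**Assumption 3.2** The matrix $B_0$ is nonsingular, and the subspace $V=B_0^{-1}\operatorname{range}(J_*)$ satisfies $V\cap\ker J_*=\{0\}$.

Let the columns of $U_1$ and $U_2$ be bases of $\ker J_*^T$ and $\ker J_*$. Since $V=\ker(U_1^TB_0)$, Assumption 3.2 says that

$$\det B_0\ne0,\qquad \det(U_1^TB_0U_2)\ne0.\tag{3.1}$$

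It therefore holds for almost every $B_0$.

If $r=0$, Lemma 3.1 below and (1.4) force $F$ to vanish near $x^*$, so we take $r\ge1$. Let $P_*$ and $Q_*$ be the orthogonal projectors onto $V$ and $\ker J_*^T$, and put

$$\mu=\min_{v\in V,\ \|v\|=1}\|J_*v\|>0,\qquad W_*=(B_0-J_*)P_*,\qquad \omega=1+\frac{\|W_*\|_F}{\mu}.$$

In Subsections A–C, the letter $C$ denotes constants that depend only on $r,b,L,\gamma,c$ and on upper bounds for $\|J_*\|$, $\|B_0\|$, $\|B_0^{-1}\|$ and $1/\mu$. They do not depend on $n$ or on the iteration index.

### A. Confinement of the steps

We use a standard fact about projectors. Suppose that $M$ and $M'$ have equal rank, and that the nonzero singular values of $M'$ are at least $\beta$. Then the orthogonal projectors $P,P'$ onto their null spaces satisfy

$$\|P-P'\|=\|(I-P')P\|=\|M'^{+}(M'-M)P\|\le\|M-M'\|/\beta.\tag{3.2}$$

The constancy of the rank in the next lemma is due to Behling and Iusem [2].

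**Lemma 3.1** Let Assumption 3.1 hold. If $z\in X^*$ and $\|z-x^*\|<\min\{b,\gamma/L\}$, then $J(z)$ has rank $r$, and its nonzero singular values are at least $\gamma$.

**Proof** Take a unit vector $v\in\operatorname{range}J(z)^T$. For small $t>0$, let $z_t$ be a solution nearest to $z+tv$. Then $\|z_t-z\|\le2t$, so $J(z)(z_t-z)=O(t^2)$ and hence $v^T(z_t-z)=O(t^2)$. It follows that

$$\mathrm{dist}(z+tv,X^*)\ge v^T(z+tv-z_t)=t-O(t^2).$$

Since $\|F(z+tv)\|=t\|J(z)v\|+O(t^2)$, the error bound gives $\|J(z)v\|\ge\gamma$.

Thus each singular value of $J(z)$ or $J_*$ is either zero or at least $\gamma$. Corresponding singular values differ by at most $L\|z-x^*\|<\gamma$, so the ranks agree. ∎

The next two lemmas apply to any sequence with

$$F_k\ne0,\quad d_k\ne0,\quad B_kd_k=-t_kF_k,\quad t_k\in[0,1],\quad x_{k+1}\in\{x_k,x_k+d_k\},\tag{3.3}$$

whose matrices are updated by (1.3). For such a sequence put

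$$u_k=\frac{d_k}{\|d_k\|},\qquad A_k=\int_0^1J(x_k+td_k)\,dt,\qquad \eta_k=\|(B_k-A_k)u_k\|,$$

$$\epsilon_k=\|F_k\|+\|d_k\|,\qquad s_K=\|x_0-x^*\|+\sum_{k=0}^K\epsilon_k.$$

Then $y_k=A_kd_k$, and

$$B_{k+1}-A_k=(B_k-A_k)(I-u_ku_k^T).\tag{3.4}$$

**Lemma 3.2** Let Assumptions 3.1 and 3.2 hold. There is $\bar s>0$, depending on the same quantities as $C$, with the following property. If $s_K\le\bar s$, then $\|B_k\|\le C$ for $k\le K$, and there are orthogonal projectors $P_0,\dots,P_K$ of rank $r$ such that

$$P_ku_k=u_k,\qquad \|P_0-P_*\|\le Cs_0,\qquad \|P_{k+1}-P_k\|\le C(\epsilon_k+\epsilon_{k+1}).\tag{3.5}$$

Moreover,

$$\|A_kv\|\ge(\mu-Cs_K)\|v\|\quad\text{for } v\in\operatorname{range}P_k,\ k\le K.\tag{3.6}$$

**Proof** Take $2\bar s<\min\{b,\gamma/L\}$. All iterates and trial points up to index $K$ lie within $s_K$ of $x^*$. Hence

$$\|A_k-J_*\|\le Ls_k,\qquad \|A_{k+1}-A_k\|\le L(\|d_k\|+\|d_{k+1}\|).\tag{3.7}$$

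By (3.4), $\|B_k-A_k\|\le\|B_0-J_*\|+3Ls_K$. This bounds $B_k$.

Let $z_k$ be a solution nearest to $x_k$, and let $Q_k$ be the orthogonal projector onto $\ker J(z_k)^T$. We have $\|z_k-x^*\|\le2s_k$ and $\|z_k-x_k\|\le\|F_k\|/\gamma$. By Lemma 3.1 and (3.2), $Q_k$ has rank $n-r$, and

$$\|Q_0-Q_*\|\le Cs_0,\qquad \|Q_{k+1}-Q_k\|\le\frac L\gamma\|z_{k+1}-z_k\|\le C(\epsilon_k+\epsilon_{k+1}).\tag{3.8}$$

Since $Q_kJ(z_k)=0$, expansion at $z_k$ gives

$$\|Q_kF_k\|\le\frac L{2\gamma^2}\|F_k\|^2,\qquad \|Q_kA_k\|\le C\epsilon_k.\tag{3.9}$$

Now $B_ku_k$ is a multiple of $F_k$, so the first inequality yields

$$\|Q_kB_ku_k\|=\frac{\|Q_kF_k\|}{\|F_k\|}\,\|B_ku_k\|\le C\epsilon_k.\tag{3.10}$$

Define $M_k=Q_kB_k(I-u_ku_k^T)$. Then

$$Q_kB_k=M_k+Q_kB_ku_ku_k^T,\qquad Q_kB_{k+1}=M_k+Q_kA_ku_ku_k^T.$$

By (3.9) and (3.10), both matrices are within $C\epsilon_k$ of $M_k$. Together with (3.8), this gives

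$$\|M_0-Q_*B_0\|\le Cs_0,\qquad \|M_{k+1}-M_k\|\le C(\epsilon_k+\epsilon_{k+1}).$$

In particular, $\|M_k-Q_*B_0\|\le Cs_K$.

The matrix $Q_*B_0$ has rank $n-r$ and null space $V$, and its nonzero singular values are at least $1/\|B_0^{-1}\|$. The rank of $M_k$ is at most that of $Q_k$. For small $\bar s$, it follows that $M_k$ has rank exactly $n-r$, with nonzero singular values at least $1/(2\|B_0^{-1}\|)$.

Let $P_k$ be the orthogonal projector onto $\ker M_k$. Since $M_ku_k=0$, we get (3.5) from (3.2). Finally, $\|P_k-P_*\|+\|A_k-J_*\|\le Cs_K$, which gives (3.6). ∎

**Lemma 3.3** Under the conditions of Lemma 3.2,

$$\max_{k\le K}\eta_k\le\|W_*\|+Cs_K,\qquad \Big(\sum_{k=0}^K\eta_k^2\Big)^{1/2}\le\|W_*\|_F+Cs_K.\tag{3.11}$$

**Proof** Put $W_k=(B_k-A_k)P_k$, so that $\eta_k=\|W_ku_k\|$. The projector $P_k$ commutes with $u_ku_k^T$. Hence (3.4) gives

$$W_{k+1}=W_k(I-u_ku_k^T)+R_k,$$

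where

$$R_k=(B_{k+1}-A_{k+1})P_{k+1}-(B_{k+1}-A_k)P_k.$$

The matrix $R_k$ has rank at most $2r$, so (3.5) and (3.7) give $\|R_k\|_F\le C(\epsilon_k+\epsilon_{k+1})$. Likewise $\|W_0-W_*\|_F\le Cs_0$. Summation proves the first inequality.

For the second, let

$$\sigma_k^2=\|W_k\|_F^2+\sum_{j<k}\eta_j^2=\|W_k(I-u_ku_k^T)\|_F^2+\sum_{j\le k}\eta_j^2.$$

The triangle inequality gives $\sigma_{k+1}\le\sigma_k+\|R_k\|_F$. Therefore $\sigma_K\le\|W_*\|_F+Cs_K$. ∎

We now decrease $\bar s$ so that $s_K\le\bar s$ implies

$$\|A_kv\|\ge\frac\mu2\|v\|\quad(v\in\operatorname{range}P_k,\ k\le K),\qquad \sum_{k=0}^K\eta_k^2\le\omega^2\mu^2.\tag{3.12}$$

### B. Superlinear convergence

Put

$$\ell=\max\{0,\log_{1/c}(4\|B_0\|/\mu)\},\qquad m=\lceil128\omega^2+\ell\rceil+1.$$

**Theorem 3.1** Let Assumptions 3.1 and 3.2 hold. There is $\delta>0$, depending on the same quantities as $C$, such that Algorithm 1 has the following properties whenever $\|x_0-x^*\|\le\delta$.

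(1) All but at most $m$ steps are full and successful.

(2) The iterates converge Q-superlinearly to a solution $\bar x$, and $\|\bar x-x_0\|\le C\|F_0\|$.

(3) For every $k>m$,

$$\|F_k\|\le\left(\frac{3\omega}{\sqrt{k-m}}\right)^{k-m}\|F_0\|.\tag{3.13}$$

**Proof** We prove by induction that $s_K\le\bar s$ for all $K$. Suppose that $K=0$ or $s_{K-1}\le\bar s$, and consider the steps $k<K$.

Call a step *accurate* if $\eta_k\le\mu/8$. By (3.12), at most $64\omega^2$ steps are inaccurate. An accurate step has $\|B_ku_k\|\ge3\mu/8$. Thus $t_k>0$, and

$$\|y_k-B_kd_k\|\le\tfrac13\|B_kd_k\|=\tfrac13t_k\|F_k\|.$$

Hence $\|F(x_k+d_k)\|\le(1-\tfrac23t_k)\|F_k\|$, which gives $Ared_k\ge\tfrac23Pred_k$. Every accurate step is therefore successful.

The residual norms do not increase. At a successful step,

$$\|d_k\|\le\frac2\mu\|y_k\|\le\frac4\mu\|F_k\|.\tag{3.14}$$

So the radius can grow only when $\Delta_k\le4\|F_0\|/\mu$. Since $\Delta_0\le\|B_0^{-1}\|\|F_0\|$, we obtain $\Delta_k\le C\|F_0\|$ for all $k\le K$.

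At the $i$th successful truncated step,

$$c^{64\omega^2-(i-1)}\frac{\|F_0\|}{\|B_0\|}\le\Delta_k\le\frac4\mu\|F_0\|,$$

so $i\le64\omega^2+\ell+1$. Consequently all but at most $m$ steps are accurate and full. Such a step has $F_{k+1}=(A_k-B_k)d_k$, and thus

$$\|d_k\|\le\frac8{3\mu}\|F_k\|,\qquad \|F_{k+1}\|\le\frac{8\eta_k}{3\mu}\|F_k\|\le\frac13\|F_k\|.\tag{3.15}$$

It follows that $\sum_{k\le K}\|F_k\|\le(m+\tfrac32)\|F_0\|$. Bound the exceptional steps and $d_K$ by their radii, and the other steps by (3.15). This gives

$$s_K\le\|x_0-x^*\|+C\|F_0\|\le C\delta.$$

For small $\delta$ the induction is complete, and (1) is proved.

We have also shown that $\sum_k\epsilon_k\le C\|F_0\|$. Hence $x_k$ converges to a solution $\bar x$ with the stated bound. For large $k$, (3.15) gives

$$\|x_k-\bar x\|\le\sum_{j\ge k}\|d_j\|\le C\|F_k\|,\qquad \|F_k\|\le C\|x_k-\bar x\|.\tag{3.16}$$

Since $\eta_k\to0$ by (3.12), assertion (2) follows from (3.15) and (3.16).

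Finally, choose $k-m$ accurate full steps among the first $k$. By (3.12) and the arithmetic–geometric mean inequality, the product of their factors $8\eta_j/(3\mu)$ is at most $(3\omega/\sqrt{k-m})^{k-m}$. This proves (3). ∎

If $B_0$ is accurate on $V$, the trust region can be omitted.

**Theorem 3.2** Let Assumptions 3.1 and 3.2 hold, with $\|W_*\|<\mu/2$. Choose $q$ such that

$$\frac{\|W_*\|}{\mu-\|W_*\|}<q<1.$$

For all $x_0$ sufficiently close to $x^*$, the plain iteration (1.2)–(1.3) is well defined and converges Q-superlinearly to a solution. Moreover,

$$\|F_{k+1}\|\le q\|F_k\|\quad(k\ge0),\qquad \|F_k\|\le\left(\frac{2\omega}{\sqrt k}\right)^k\|F_0\|\quad(k\ge1).$$

One neighborhood of $x^*$ serves for all initial matrices sufficiently close to $B_0$.

**Proof** Define $d_k$ by (2.1) with the auxiliary radius $\Delta_k=2\|F_k\|/\mu$, and accept every step. We show that this radius never acts.

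Suppose that $\|F_{k+1}\|\le q\|F_k\|$ for $k<K$. Then

$$s_K\le\|x_0-x^*\|+\frac{(1+2/\mu)\|F_0\|}{1-q},$$

which is small, uniformly in $K$, when $x_0$ is close to $x^*$. By (3.6) and (3.11),

$$\eta_K\le\|W_*\|+Cs_K,\qquad \|B_Ku_K\|\ge\mu-\|W_*\|-Cs_K.$$

In a small enough neighborhood, these inequalities give $\|B_Ku_K\|>\mu/2$ and $\eta_K\le q\|B_Ku_K\|$. As $\|B_Kd_K\|\le\|F_K\|$, we have $\|d_K\|<\Delta_K$. By (2.1), $B_K$ is then nonsingular and the step is full. Therefore

$$\frac{\|F_{K+1}\|}{\|F_K\|}=\frac{\eta_K}{\|B_Ku_K\|}\le\min\left\{q,\frac{2\eta_K}\mu\right\}.$$

This completes the induction. The rates follow from (3.12) as in Theorem 3.1. The last assertion holds because $\mu$, $\|W_*\|$, $\|B_0\|$ and $\|B_0^{-1}\|$ are continuous in $B_0$. ∎

**Remark** The algorithm of [22] first tries the radius 1, and accepts when its reduction ratio is at least $\rho$. For a full step this ratio is $1-\|F_{k+1}\|^2/\|F_k\|^2$. If $q^2\le1-\rho$ in Theorem 3.2, that algorithm therefore coincides with (1.2)–(1.3) for $x_0$ close to $x^*$, and has the same rates.

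The hypothesis on $B_0$ can be met by perturbing the Jacobian once, at the start.

**Corollary 3.1** Let Assumption 3.1 hold, and let $E$ satisfy $\det(U_1^TEU_2)\ne0$. Fix a sufficiently small $\tau>0$. For all $x_0$ close enough to $x^*$, the plain iteration with $B_0=J(x_0)+\tau E$ converges Q-superlinearly to a solution.

**Proof** First take $B_0=J_*+\tau E$. The subspace $V=\ker(Q_*B_0)=\ker(Q_*E)$ does not depend on $\tau$, and it meets $\ker J_*$ only in zero. Thus $\mu>0$ does not depend on $\tau$, while $\|W_*\|\le\tau\|E\|$.

Let $\tau\|E\|<\mu/2$. If $B_0v=0$, then $v\in V$ and $\mu\|v\|\le\tau\|Ev\|$, so $v=0$. Theorem 3.2 now applies to this matrix and to all nearby ones. These include $J(x_0)+\tau E$ when $x_0$ is close to $x^*$. ∎

**Remark** Consider minimizing $\phi(w)$ subject to $h(w)=0$, with locally Lipschitz second derivatives. The Lagrange system and its Jacobian at a solution are

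$$F(w,\lambda)=\begin{pmatrix}\nabla\phi(w)+h'(w)^T\lambda\\ h(w)\end{pmatrix},\qquad J_*=\begin{pmatrix}H&D^T\\ D&0\end{pmatrix}.$$

If $H$ is positive definite on $\ker D$, then (1.4) holds locally without any constraint qualification [8, 9]. In this case $\ker J_*=\ker J_*^T=\{0\}\times\ker D^T$, so Corollary 3.1 applies with $E=\operatorname{diag}(0,-I)$. A single stabilized matrix, followed by ordinary Broyden updates, thus gives local superlinear convergence under the second-order sufficient condition alone.

### C. Quadratic convergence in $2r$ steps

**Theorem 3.3** Under the conditions of Theorem 3.1 or Theorem 3.2, let $\bar x$ be the limit of the iterates. There is a constant $C'$ such that

$$\|x_{k+2r}-\bar x\|\le C'\|x_k-\bar x\|^2$$

for all large $k$. In particular, the R-order of convergence is at least $2^{1/(2r)}$.

**Proof** For large $j$, the steps are full and accepted, $\|F_j\|$ decreases, and $\|d_j\|$, $\|F_j\|$ and $\|x_j-\bar x\|$ are bounded by fixed multiples of one another. Fix a large $k$, put $\varepsilon=\|F_k\|$, and consider $k\le j\le k+2r$. The constants in $O(\cdot)$ below are independent of $k$. By (3.5) and (3.7),

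$$P_j=P_k+O(\varepsilon),\qquad A_j=A_k+O(\varepsilon).$$

Let the columns of $Z\in R^{n\times r}$ be an orthonormal basis of $\operatorname{range}P_k$, and put $T=(A_kZ)^+$. By (3.12), $TA_kZ=I$ and $\|T\|\le2/\mu$. Define

$$G_j=T(A_k-B_j)Z,\qquad e_j=Z^Td_j,\qquad v_j=e_j/\|e_j\|^2.$$

Here $Ze_j=d_j+O(\varepsilon\|d_j\|)$. Hence $e_j\ne0$, $e_j=O(\varepsilon)$ and $\|v_j\|\|e_{j+1}\|=O(1)$. The matrices $G_j$ are bounded, and (3.4) gives

$$G_{j+1}=G_j(I-e_jv_j^T)+O(\varepsilon).\tag{3.17}$$

Since $F_{j+1}=(A_j-B_j)d_j=-B_{j+1}d_{j+1}$, both $G_je_j$ and $(G_{j+1}-I)e_{j+1}$ equal $TF_{j+1}+O(\varepsilon^2)$. Thus

$$(G_{j+1}-I)e_{j+1}=G_je_j+O(\varepsilon^2).\tag{3.18}$$

Introduce the polynomials

$$p_j(\zeta)=\det(\zeta I-G_j),\qquad a_j(\zeta)=\operatorname{adj}(\zeta I-G_j)e_j.$$

Estimates for polynomials are meant coefficientwise. We have

$$\operatorname{adj}(\zeta I-G_j)G_je_j=\zeta a_j-p_je_j.\tag{3.19}$$

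We also use the identities

$$\det(M+gv^T)=\det M+v^T\operatorname{adj}(M)g,\qquad \operatorname{adj}(M+gv^T)g=\operatorname{adj}(M)g.$$

Take $M=\zeta I-G_j$, $g=G_je_j$ and $v=v_j$. By (3.17) and (3.19),

$$p_{j+1}=\zeta\,v_j^Ta_j+O(\varepsilon),\tag{3.20}$$

$$\operatorname{adj}(\zeta I-G_{j+1})G_je_j=\zeta a_j-p_je_j+O(\varepsilon^2).$$

Multiplying (3.18) by $\operatorname{adj}(\zeta I-G_{j+1})$ therefore gives

$$(\zeta-1)a_{j+1}-p_{j+1}e_{j+1}=\zeta a_j-p_je_j+O(\varepsilon^2).$$

Substitute (3.20) for $p_j$ and $p_{j+1}$. For $k<j<k+2r$ we obtain

$$(\zeta-1)a_{j+1}=\zeta\left[a_j+e_{j+1}v_j^Ta_j-e_jv_{j-1}^Ta_{j-1}\right]+O(\varepsilon^2).\tag{3.21}$$

The matrices $e_{j+1}v_j^T$ are bounded. Suppose that the coefficients of degree less than $i$ in $a_{j-1}$ and $a_j$ are $O(\varepsilon^2)$. Then (3.21) shows that the coefficients of degree at most $i$ in $a_{j+1}$ are $O(\varepsilon^2)$. For $i=0$ the supposition is empty. By induction, the coefficients of degree at most $i$ in $a_j$ are $O(\varepsilon^2)$ whenever $k+2i+2\le j\le k+2r$.

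The coefficient of $\zeta^{r-1}$ in $a_j$ is $e_j$. Taking $i=r-1$ gives $e_{k+2r}=O(\varepsilon^2)$. Hence $d_{k+2r}=O(\varepsilon^2)$, which proves the theorem. ∎

**Remark** Neither the error bound nor the condition $V\cap\ker J_*=\{0\}$ can be removed from Theorem 3.1. The inequality $\|\bar x-x_0\|\le C\|F_0\|$ itself implies the error bound.

For the second condition, take $F(x)=J_*(x-x^*)$ and a nonsingular $B_0$ that violates it. Along any sequence (3.3) we have $Q_*y_k=Q_*B_kd_k=0$. Hence $Q_*B_k=Q_*B_0$, $d_k\in V$ and $F_k\in F_0+J_*V$. Since $J_*V$ is a proper subspace of $\operatorname{range}J_*$, the residuals stay away from zero for almost every $x_0$.

### D. Global convergence with restarts

Confinement also prevents Algorithm 1 from converging globally in general. For $F(w,\lambda)=(w^2+\lambda^2-1,0)^T$, $B_0=I$ and $x_0=(0,2)$, all iterates lie on the line $\lambda=2$, which contains no solution.

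We therefore allow restarts. Let $\{\xi_j\}$ be generated by any auxiliary method, independently of the runs below.

**Algorithm 2**

**Step 0** Take a nonsingular $B_0$ and put $j=1$.

**Step 1** Run Algorithm 1 from $(\xi_j,B_0)$. Abandon the run as soon as it has made more than $j$ unsuccessful steps, or a successful step with $\|d_k\|>j\|F_k\|$.

**Step 2** If the run is abandoned, increase $j$ by one and return to Step 1.

**Theorem 3.4** Let $J$ be locally Lipschitz continuous on $R^n$. Suppose that $\xi_j\to x^*\in X^*$, and that Assumptions 3.1 and 3.2 hold at $x^*$. Then Algorithm 2 abandons only finitely many runs, and its last run converges Q-superlinearly to a solution.

**Proof** For large $j$, Theorem 3.1 applies to the run from $\xi_j$. That run has at most $m$ unsuccessful steps, and its successful steps satisfy (3.14). It is not abandoned once $j\ge\max\{m,4/\mu\}$.

Consider the first run that is never abandoned, with index $j$. Its steps are eventually all successful. A successful truncated step has $\Delta_k\le j\|F_0\|$ and enlarges the radius by the factor $1/c$, so there are finitely many of these. Eventually all steps are full, with

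$$\|F_{k+1}\|^2\le(1-\rho)\|F_k\|^2,\qquad \|d_k\|\le j\|F_k\|.$$

Hence $\sum_k\|d_k\|<\infty$, the iterates converge to a solution, and (3.16) holds with constants depending on the run.

Local Lipschitz continuity now gives $\sum_k\|A_{k+1}-A_k\|_F<\infty$. The proof of Lemma 3.3, with $P_k$ replaced by $I$, shows that $\eta_k\to0$. Since $\|F_{k+1}\|\le j\eta_k\|F_k\|$ for large $k$, the convergence is Q-superlinear. ∎

**Corollary 3.2** Let $F$ be monotone, with a locally Lipschitz Jacobian and $X^*\ne\emptyset$, and let Assumption 3.1 hold at every solution. Generate $\{\xi_j\}$ by the projection method of Solodov and Svaiter [17]. Then Algorithm 2 with $B_0=I$ uses only values of $F$, restarts finitely often, and converges Q-superlinearly to a solution from every starting point.

**Proof** For a continuous monotone map with a zero, the method of [17] uses only function values and converges from any starting point to a zero $x^*$. Monotonicity makes $J_*+J_*^T$ positive semidefinite, so $\ker J_*=\ker J_*^T$. Thus (3.1) holds for $B_0=I$, and Theorem 3.4 applies. ∎

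## IV. A numerical example

A standard degenerate problem [9] is to minimize $w^2/2$ subject to $w^2/2=0$. Its Lagrange system is

$$F(w,\lambda)=\big((1+\lambda)w,\ w^2/2\big)^T=0.$$

The solutions form the line $w=0$. Assumption 3.1 holds with $r=1$ at each of them except $(0,-1)$.

For $w_0\ne0$, Newton's method gives

$$w_{k+1}=w_k/2,\qquad 1+\lambda_{k+1}=(1+\lambda_k)/2.$$

It converges linearly to the exceptional solution, however close it starts to another one.

The matrix $B_0=I$ satisfies Assumption 3.2 at every $(0,\lambda^*)$ with $\lambda^*\ne-1$. It satisfies the hypothesis of Theorem 3.2 when $-1/3<\lambda^*<1$. Table I shows the first iterates from $(0.1,0.2)$, calculated directly from the formulas and rounded.

TABLE I. Newton's method and the plain Broyden method with $B_0=I$

| $k$ | Newton $w_k$ | Newton $\lambda_k$ | Broyden $w_k$ | Broyden $\lambda_k$ |
|---|---|---|---|---|
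| 0 | $0.1$ | $0.2$ | $0.1$ | $0.2$ |
| 1 | $0.05$ | $-0.4$ | $-0.02$ | $0.195$ |
| 2 | $0.025$ | $-0.7$ | $-6.3\times10^{-5}$ | $0.1948$ |
| 3 | $0.0125$ | $-0.85$ | $-1.3\times10^{-8}$ | $0.1948$ |

## V. Conclusions

For systems with a Lipschitz Jacobian, a local error bound can replace nonsingularity in the local theory of Broyden's method. The convergence is Q-superlinear and $2r$-step quadratic, and the method needs neither a regularization sequence nor the rank. The plain method requires a nonsingular initial matrix that is accurate on the subspace $V$. The trust region method allows almost every initial matrix.

The neighborhood of convergence depends on that matrix, and our global results use restarts. We have not treated dogleg or Levenberg–Marquardt steps on the boundary of the trust region, because (3.10) requires $B_kd_k$ to be parallel to $F_k$.

## References

[1] F.J. Aragón Artacho, A. Belyakov, A.L. Dontchev, M. López, "Local convergence of quasi-Newton methods under metric regularity," *Comput. Optim. Appl.*, vol. 58, pp. 225-247, 2014.

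[2] R. Behling, A. Iusem, "The effect of calmness on the solution set of systems of nonlinear equations," *Math. Program.*, vol. 137, pp. 155-165, 2013.

[3] C.G. Broyden, J.E. Dennis, J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, vol. 12, pp. 223-245, 1973.

[4] D.W. Decker, C.T. Kelley, "Broyden's method for a class of problems having singular Jacobian at the root," *SIAM J. Numer. Anal.*, vol. 22, pp. 566-574, 1985.

[5] F. Facchinei, A. Fischer, M. Herrich, "An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions," *Math. Program.*, vol. 146, pp. 1-36, 2014.

[6] D.M. Gay, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, vol. 16, pp. 623-630, 1979.

[7] A. Griewank, "The 'global' convergence of Broyden-like methods with a suitable line search," *J. Austral. Math. Soc. Ser. B*, vol. 28, pp. 75-92, 1986.

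[8] W.W. Hager, M.S. Gowda, "Stability in the presence of degeneracy and error estimation," *Math. Program.*, vol. 85, pp. 181-192, 1999.

[9] A.F. Izmailov, M.V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.

[10] D. Lin, H. Ye, Z. Zhang, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

[11] F. Mannel, "On the convergence of Broyden's method and some accelerated schemes for singular problems," arXiv:2111.12393, 2021.

[12] F. Mannel, "On the order of convergence of Broyden's method," *Calcolo*, vol. 58, 2021.

[13] M.A. Martínez, D. Fernández, "A quasi-Newton modified LP-Newton method," *Optim. Methods Softw.*, vol. 34, pp. 634-649, 2019.

[14] J.J. Moré, J.A. Trangenstein, "On the global convergence of Broyden's method," *Math. Comp.*, vol. 30, pp. 523-540, 1976.

[15] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970 (for the definitions of Q- and R-orders).

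[16] M.Z. Nashed, X. Chen, "Convergence of Newton-like methods for singular operator equations using outer inverses," *Numer. Math.*, vol. 66, pp. 235-257, 1993.

[17] M.V. Solodov, B.F. Svaiter, "A new projection method for variational inequality problems," *SIAM J. Control Optim.*, vol. 37, pp. 765-776, 1999.

[18] A. Themelis, P. Patrinos, "SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators," *IEEE Trans. Automat. Control*, vol. 64, pp. 4875-4890, 2019.

[19] H.F. Walker, L.T. Watson, "Least-change secant update methods for underdetermined systems," *SIAM J. Numer. Anal.*, vol. 27, pp. 1227-1262, 1990.

[20] S.J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," *Comput. Optim. Appl.*, vol. 11, pp. 253-275, 1998.

[21] N. Yamashita, M. Fukushima, "On the rate of convergence of the Levenberg–Marquardt method," *Computing Suppl.*, vol. 15, pp. 239-249, 2001.

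[22] M. Zeng, H. Fu, "A Broyden trust region quasi-Newton method for nonlinear equations," 2019.

[23] Z. Zeng, "A Newton's iteration converges quadratically to nonisolated solutions too," arXiv:2101.09180, 2021.

[24] J.L. Zhang, Y. Wang, "A new trust region method for nonlinear equations," *Math. Methods Oper. Res.*, vol. 58, pp. 283-298, 2003.
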